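# Worst-Case and Smoothed Bounds for FAST-LTS and FAST-MCD using Higher-Degree Voronoi Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we bound the number of concentration steps, the iteration inside FAST-LTS, FAST-MCD and iteratively trimmed PCA. We treat a run as a walk through a higher-degree Voronoi diagram on the space of models. For a model with $D$ parameters, the diagram has $n^{O(D)}$ cells. We construct runs of length $(n/D)^{\Omega(D)}$, so each of the three methods can need $2^{\Omega(n)}$ steps. We then prove that, after a Gaussian perturbation of size $\sigma$, with probability $1-\delta$ every run ends within $(n/(\sigma\delta))^{O(1)}$ steps. This exponent does not depend on the dimension. For FAST-LTS and FAST-MCD, the expected number of steps is polynomial as well.

## 1 Introduction

Trimming is a standard way to learn from data that contain outliers. One keeps $h$ of the $n$ points and fits a model to them, choosing the points and the model together, as in (1).

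$$
\begin{aligned}
&\texttt{Input:}\quad z_1,\dots,z_n\in\mathbb R^d,\quad 2\le d<h<n\\
&\texttt{Output:}\quad \operatorname{argmin}_{H,\theta}\ \textstyle\sum_{i\in H}\rho(z_i,\theta)\\
&\texttt{Subject to:}\quad H\subset\{1,\dots,n\},\ |H|=h
\end{aligned}\tag{1}
$$

Three choices of the score $\rho$ give least trimmed squares regression (LTS), the minimum covariance determinant estimator (MCD) [2], and PCA with outliers.

| | Model $\theta$ | Score $\rho(z,\theta)$ | Parameters $D$ |
|---|---|---|---|
| LTS | $(\beta,\beta_0)$ | $(y-\beta^Tx-\beta_0)^2$, for $z=(x,y)$ | $d$ |
| MCD | $(\mu,\Sigma)$ | $(z-\mu)^T\Sigma^{-1}(z-\mu)+\log\det\Sigma$ | $d(d+3)/2$ |
| PCA | linear subspace $L$ of dimension $1\le r<d$ | $\mathtt{dist}(z,L)^2$ | $r(d-r)$ |

In practice, (1) is attacked by *concentration steps*: fit the model to $H$, replace $H$ by the $h$ points of smallest score, and repeat. This is the core of FAST-MCD [3] and FAST-LTS [4], and it is also used for robust PCA [6]. In machine learning it appears as hard thresholding for robust regression [7] and as iterative trimmed loss minimization [8].

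The usual guarantee is that the iteration stops because there are finitely many subsets, although it is observed to stop quickly [3, 5]. To our knowledge, it has remained open whether the number of steps is polynomial in $n$ and $d$, either in the worst case or in the smoothed model of [17].

**Our Results.** We answer both questions for all three methods.

First, the worst case is exponential (Theorem 2). Let $h$ be a fixed fraction of $n$. If $d$ may grow, each method can take $2^{\Omega(n)}$ steps. If $d$ is fixed, the longest run satisfies the bounds below. The upper bounds come from counting Voronoi cells, and the lower bounds are new.

| | Lower bound | Upper bound |
|---|---|---|
| LTS | $\Omega(n^{d-1})$ | $O(n^{d+1})$ |
| MCD | $\Omega(n^{\lfloor d^2/4\rfloor/6})$ | $O(n^{d(d+3)/2+1})$ |
| PCA | $\Omega(n^{r(d-r)})$ | $O(n^{r(d-r)+1})$ |

Second, the smoothed complexity is polynomial (Theorem 3). Add Gaussian noise of standard deviation $\sigma$ to arbitrary points of the unit ball. With probability $1-\delta$, every run, from every starting subset, has at most $(n/(\sigma\delta))^C$ steps, where $C$ is an absolute constant. For LTS and MCD we also bound the expectation by $(n/\sigma)^C$. These bounds hold for all $h\ge\min\{2d,(n+d)/2\}$, which includes the whole range used in [3, 4].

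### 1.1 Related works

In [1], Hashemian, Arvenaghi and Ardeshir-Larijani partition the set of subspaces according to which data points are nearest. They approach PCA with outliers by fitting once per cell of this higher-degree Voronoi diagram. We take the diagram from their work and use it to study an iteration. We do not use their bound $n^{O(d)}$ on its size, which by Theorem 2 cannot hold for all $r$. Related enumerations give exact algorithms for MCD [10], LTS [11] and PCA with outliers [12].

In [7, 8], the authors prove fast convergence when the clean data follow a suitable statistical model. Recent work on computing LTS likewise describes the guarantees for the iteration as conditional [9].

For $k$-means, the corresponding results are the Voronoi bound [13], the exponential lower bound [14] and the polynomial smoothed bound [15]. We borrow several ideas from this area:

- Gadgets that restart one another appear in [14], and exponentially long trajectories of symmetric threshold networks appear in [18]. Our network must also have a positive semidefinite weight matrix of low rank.
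- Treating steps that move few points separately from steps that move many is due to [16].
- Lemmas 3(c) and 7 are overcrowding estimates of the kind studied in [19].

We use the following counting result.

**Proposition 1** ([20]). *For fixed $b$ and $k$, any $n$ real polynomials of degree at most $b$ in $k$ variables realize $O(n^k)$ sign vectors in $\{-,0,+\}^n$.*

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $e_1,e_2,\dots$ for the standard basis, with $e_0=0$. Let
$$F(H,\theta)=\sum_{i\in H}\rho(z_i,\theta),\qquad F(H)=\inf_\theta F(H,\theta).$$
A minimizer $\theta$ is a *fit* of $H$. For MCD it consists of the mean and covariance of $H$, and $F(H)=h(d+\log\det\Sigma_H)$.

> **Algorithm 1: Concentration steps**
>
> **Require:** the data and a starting set $H$ of size $h$.
> 1. $\theta\leftarrow$ a fit of $H$. For MCD, stop if $\Sigma_H$ is singular.
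> 2. $H'\leftarrow$ the $h$ points of smallest score under $\theta$, with ties broken by index.
> 3. If $F(H')<F(H)$, set $H\leftarrow H'$ and go to line 1. Otherwise stop.

Each replacement $H\to H'$ is a *step*. We denote by $T$ the largest number of steps in any run on the given data.

## 3 Voronoi diagrams

An ordinary Voronoi diagram groups locations by their nearest data point. Here we group models by their $h$ best-fitting data points. Unlike [1], we ignore the order among these points.

**Definition 1.** The *cell* of $H$ is the set of models $\theta$ for which line 2 selects $H$. The nonempty cells form the *$h$-degree Voronoi diagram*. The *threshold* $\tau$ of $\theta$ is its $h$-th smallest score.

A step moves from $H$ to the cell that contains the fit of $H$.

**Theorem 1.** *For fixed $d$, the diagram has $O(n^{D+1})$ cells. Hence $T=O(n^{D+1})$.*

*Proof.* The signs of the $n$ numbers $\rho(z_i,\theta)-\tau$ determine the cell. For LTS these are polynomials in $(\beta,\beta_0,\tau)$. For MCD they are polynomials in $(\mu,\Sigma^{-1},\tau-\log\det\Sigma)$. For PCA, every subspace is a graph $\{(x,Bx)\}$ over one of $\binom dr$ coordinate subspaces, and then
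$$\rho((x,y),L)=(y-Bx)^T(I+BB^T)^{-1}(y-Bx).\tag{2}$$
Multiplying by $\det(I+BB^T)>0$ gives polynomials in $(B,\tau)$. In each case Proposition 1 applies with $D+1$ variables. Since $F$ strictly decreases, no cell is visited twice. ∎

The next lemma describes a step that makes little progress. The current fit must be almost tied on every exchanged point, and it must be almost a fit of the new set.

**Lemma 1.** *Let $H\to H'$ be a step with fit $\theta$ and threshold $\tau$. If $F(H)-F(H')\le\varepsilon$, then*

1. *$|\rho(z_i,\theta)-\tau|\le\varepsilon$ for all $i\in H\triangle H'$;*
2. *$F(H',\theta)-F(H')\le\varepsilon$.*

*Proof.* Entering points have score at most $\tau$, leaving points have score at least $\tau$, and there are equally many of each. Hence
$$F(H)-F(H')=\sum_{i\in H\triangle H'}|\rho(z_i,\theta)-\tau|+\big(F(H',\theta)-F(H')\big),$$
and all terms are nonnegative. ∎

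## 4 Optimal Worst-Case Bound

In this section, we show that a single run can visit $n^{\Omega(D)}$ cells.

**Theorem 2.** *There is an absolute constant $C$ such that, for every integer $m\ge1$, data with $T\ge m^\ell$ exist in each of the following cases:*

- *LTS, with $\ell=d-1$ and $\min(h,n-h)\ge 8m\ell$;*
- *PCA, with $\ell=r(d-r)$ and $\min(h,n-h)\ge 8m\ell$;*
- *MCD, with $\ell=\lfloor d^2/4\rfloor$ and $\min(h,n-h)\ge Cm^6\ell$.*

Taking $m=2$ and $\ell=\Theta(n)$ gives $2^{\Omega(n)}$ steps. Taking $m$ as large as possible gives the table in the introduction.

The proof simulates a *network*. Each unit $i$ has a vector $u_i\in\mathbb R^\ell$, a number $b_i$ and a state $s_i\in\{\pm1\}$. All units are updated at once by
$$s_i'=\operatorname{sign}\big(\langle u_i,\Gamma\rangle-b_i\big),\qquad \Gamma=\sum_i s_iu_i .$$

**Lemma 2 (Counter).** *Let $\kappa=12m$. There is a network with $\ell$ levels of $3m-1$ units each, and a trajectory of at least $m^\ell$ updates that all change the state, with the following properties. For every unit $i$ of level $j$ and every state on the trajectory:*

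*(a) $u_i\in\operatorname{span}(e_{j-1},e_j)$ and $|b_i|=O(m\kappa^{2j})$;*

*(b) $|\langle u_i,\Gamma\rangle-b_i|\ge\kappa^{2j-2}$;*

*(c) $|\Gamma_j|=O(m\kappa^j)$, and $\Gamma_j^2$ equals a fixed affine function of the states of levels $j$ and $j+1$, with coefficients $O(m^2\kappa^{2j})$.*

*The implied constants are absolute.*

*Proof.* Put $R=3m$ and $\eta=\kappa^{-2}$. All congruences are modulo 3. Let $w_t=R,\,1,\,-(R+1)$ for $t\equiv1,2,0$ respectively. The partial sums $\varphi(N)=\sum_{t\le N}w_t$ equal $0,\,R,\,R+1$ for $N\equiv0,1,2$. For $1\le t\le R-1$, give unit $t$ of level $j$ the vector
$$u_{j,t}=\kappa^je_j+\kappa^{j-1}w_te_{j-1}.$$

Consider states in which the units in state $+1$ at level $j$ are exactly the first $N_j$. Put $a_j=N_j+\varphi(N_{j+1})\in[0,2R]$, with $N_{\ell+1}=1$ and $a_0=0$. Then $\Gamma_j=\kappa^j(2a_j-c_j)$ for constants $c_j=O(m)$. We can therefore choose $b_{j,t}$, satisfying (a), so that
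$$\frac{\langle u_{j,t},\Gamma\rangle-b_{j,t}}{2\kappa^{2j}}=
\begin{cases}
a_j-(R+t-1)+\eta\,(a_{j-1}-2R+\tfrac32)&\text{if } j\ge2,\ t\equiv2,\\
a_j-(R+t-\tfrac32)+\eta\,w_ta_{j-1}&\text{otherwise.}
\end{cases}$$
The terms containing $\eta$ have absolute value at most $1/4$. So the right side has absolute value at least $\eta/2$, which proves (b).

Units with $t\le a_j-R$ move to $+1$, and units with $t\ge a_j-R+2$ move to $-1$. Thus the next state has the same form. Call level $j$ *full* if $N_j=R-1$, and note that $R-1\equiv2$. The display gives three rules.

1. If $N_{j+1}\equiv0$, then $N_j'=0$.
2. If $N_{j+1}\not\equiv0$ and level $j$ is full, it stays full.
3. If $N_{j+1}\equiv1$ and level $j$ is not full, then $N_j'=N_j+1$. The one exception is that $N_j'=N_j$ when $j\ge2$, $N_j\equiv1$ and level $j-1$ is not full.

Suppose that $N_j=0$, that all lower levels are full, and that $N_{j+1}\equiv1$ until level $j$ fills. We claim that it first fills after $T_j$ updates, with all lower levels full again, where
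$$T_1=3m-1,\qquad T_j=m(T_{j-1}+3)-1 .$$
For $j=1$ this is rule 3. For $j\ge2$, start from $N_j\equiv0$ with all lower levels full. One update gives $N_j\equiv1$ and $N_{j-1}=0$, and leaves the levels below $j-1$ full. By induction, level $j$ now waits for $T_{j-1}$ updates. One more update gives $N_j\equiv2$. Unless level $j$ is then full, another gives $N_j\equiv0$ with all lower levels full. There are $m$ such rounds, which proves the claim.

Start with $N_\ell=0$ and all other levels full. The trajectory has $T_\ell\ge m^\ell$ updates. Each changes the state, since otherwise level $\ell$ would never fill.

The same induction shows that level $j$ is full whenever $N_{j+1}\not\equiv1$. Hence every function $G$ satisfies, on the trajectory,
$$G(a_j)=G(N_j+R)+G\big(R-1+\varphi(N_{j+1})\big)-G(2R-1).$$
Moreover, every function $f$ of $N_j$ is affine in the states of level $j$, because $f(N_j)=f(0)+\sum_t(f(t)-f(t-1))(1+s_{j,t})/2$. Taking $G(a)=\kappa^{2j}(2a-c_j)^2$ proves (c). ∎

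We now turn the network into data. Each unit receives two groups of points, one for each sign, and the threshold will always separate the two groups.

*Proof of Theorem 2.* For a state $s$, let $H(s)$ consist of some fixed *anchors* and, for every unit $i$, the group of sign $s_i$. We show that the fit of $H(s)$ gives all points of $H(s')$ strictly smaller scores than all other points. Every update of the trajectory is then a step of Algorithm 1.

The anchors and the groups are symmetric about the origin, so fitted means and intercepts vanish. The number $\varepsilon>0$ is chosen last, and terms $O(\varepsilon^a)$ may depend on everything else.

**LTS and PCA.** Write points as $(x,y)\in\mathbb R^q\times\mathbb R^p$, where $(q,p)=(d-1,1)$ for LTS and $(q,p)=(r,d-r)$ for PCA. Identify $\mathbb R^\ell$ with the $p\times q$ matrices by listing the entries row by row, in alternating directions. Consecutive entries share a row or a column. By Lemma 2(a), we can therefore write $u_i=v_ix_i^T$ with $\|v_i\|=1$.

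The anchors are $\pm(e_a/\varepsilon,0)$ for $1\le a\le q$. The group of unit $i$ with sign $\omega\in\{\pm1\}$ is
$$\pm\big(\omega x_i,\ (1+\varepsilon^2\omega b_i)v_i\big).$$
The matrix $S=\frac12\sum_{z\in H(s)}zz^T$ has blocks
$$S_{xx}=\varepsilon^{-2}I+O(1),\qquad S_{yx}=\Gamma+O(\varepsilon^2),\qquad S_{yy}=O(1).$$

The least squares fit is $y=Bx$ with $B=S_{yx}S_{xx}^{-1}=\varepsilon^2\Gamma+O(\varepsilon^4)$. For PCA, $\varepsilon^2S$ is an $O(\varepsilon^2)$ perturbation of $\operatorname{diag}(I,0)$. By first-order perturbation theory, its top $q$-dimensional eigenspace is also a graph with $B=\varepsilon^2\Gamma+O(\varepsilon^4)$. Using (2) for PCA, in both problems the anchors have score $O(\varepsilon^2)$ and the group $(i,\omega)$ has score
$$1-2\varepsilon^2\omega\big(\langle u_i,\Gamma\rangle-b_i\big)+O(\varepsilon^4).$$
For small $\varepsilon$, this is below 1 if $\omega=s_i'$ and above 1 otherwise.

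At most $8m\ell$ points are kept and at most $6m\ell$ are discarded. To reach the given $h$ and $n$, add anchors at the origin, and add copies of a point $(0,y)$ with $\|y\|=2$, which is never kept.

**MCD.** Here the variance in each direction changes during the run, and this shifts scores by more than the smallest margins. We add a correction that makes the shifts nearly equal.

Let $p=\lfloor d/2\rfloor$. For $c=1,\dots,p$ in turn, list the matrix positions $(c,p+2),\dots,(c,d),(c,c+1)$. Assign the $\ell=p(d-p)$ levels to these positions in order, and call $c$ the *class* of the corresponding levels and units. This identifies $\mathbb R^\ell$ with a space of symmetric $d\times d$ matrices with zero diagonal.

If level $j$ has class $c$, then position $j$ contains the index $c$, and so does position $j-1$ when $j\ge2$. So a unit $i$ of class $c$ satisfies
$$u_i=e_cx_i^T+x_ie_c^T,\qquad x_i\perp e_c,\qquad \langle u_i,\Gamma\rangle=e_c^T\Gamma x_i .$$

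Let $K=C_1m^6+3md$, where $C_1$ is a large absolute integer. The group $(i,\omega)$ consists of the four points
$$\pm\Big(1+\frac{\varepsilon^2\omega b_i}{K}\Big)\frac{e_c+\varepsilon w}{\|e_c+\varepsilon w\|},\qquad w=\omega x_i\pm y_{i,\omega},$$
counted with multiplicity. The correction $y_{i,\omega}\in\operatorname{span}(e_1,\dots,e_{c-1})$ is chosen below.

Let $n_a<3md$ be the number of units of class $a$, with $n_a=0$ for $a>p$. For each $1\le a\le d$, take $8(K-n_a)$ pairs of anchors $\pm(\frac12+\varepsilon^2t_a)e_a$, where $t_a$ is also chosen below. Then
$$S=\tfrac14\sum_{z\in H(s)}zz^T=KI+\varepsilon\Gamma+\varepsilon^2\Delta+O(\varepsilon^3),$$
$$\Delta_{aa}=\text{const}_a+\sum_i(y_{i,s_i})_a^2+\sum_{i\text{ of class }a}\Big(\frac{2s_ib_i}K-\|y_{i,s_i}\|^2\Big).$$
The choice of $t_a$ lets us give $\text{const}_a$ any value.

Points are ranked by $Kz^TS^{-1}z$. For anchors this is $\frac14+O(\varepsilon)$. For the group $(i,\omega)$ it is
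$$1+\varepsilon^2\Big[-\frac{2\omega}K\big(\langle u_i,\Gamma\rangle-b_i\big)\mp\frac2Ke_c^T\Gamma y_{i,\omega}+\frac{\Psi_c}{K^2}\Big]+O(\varepsilon^3),\tag{3}$$
where $\Psi_a=(\Gamma^2)_{aa}-K\Delta_{aa}$.

Suppose first that all corrections are zero. By Lemma 2(a) and (c), on the trajectory $\Psi_a$ is a constant plus $\sum_ig_{i,a}s_i$, where $g_{i,a}=O(m^2\kappa^{2j})$ for a unit $i$ of level $j$. For a unit of class $c$, let $\bar g_i$ be the average of $g_{i,1},\dots,g_{i,c}$, and now set
$$K\,(y_{i,\omega})_a^2=|g_{i,a}-\bar g_i|+\omega\,(g_{i,a}-\bar g_i)\qquad(a<c).$$
The coefficient of $s_i$ in $\Psi_a$ becomes $\bar g_i$ for every $a<c$. In $\Psi_c$ it becomes $g_{i,c}+\sum_{a<c}(g_{i,a}-\bar g_i)=\bar g_i$ as well. Choose the $t_a$ so that the constant terms of all $\Psi_a$ vanish.

Fix a unit of level $j$ and class $c$. Only units of smaller class contribute to $\Psi_c-\Psi_1$, and their levels are below $j$. Summing a geometric series gives
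$$|\Psi_c-\Psi_1|=O(m^3\kappa^{2j-2}).$$
The only position that joins $c$ to a smaller index is $(c-1,c)$, and its level is below $j$. Hence
$$|e_c^T\Gamma y_{i,\omega}|=O(m\kappa^{j-1})\cdot O(m\kappa^j/\sqrt K)=O(m^3\kappa^{2j-2}/\sqrt K).$$
By Lemma 2(b), the first term in the bracket of (3) has absolute value at least $2\kappa^{2j-2}/K$. For large $C_1$ it dominates the contributions of both errors. So (3) is below $1+\varepsilon^2\Psi_1/K^2$ if $\omega=s_i'$, and above it otherwise.

At most $16Kd=O(m^6\ell)$ points are kept and at most $12m\ell$ are discarded. Pad with anchors at the origin and with copies of $2e_1$, which is never kept. ∎

All separations above are strict, so the same runs occur for nearby data in general position.

## 5 Randomly Perturbed Data

In this section, we show that a small amount of noise removes all long runs. Let $z_i=\bar z_i+\sigma g_i$, where $\|\bar z_i\|\le1$, $0<\sigma\le1$, and the $g_i$ are independent standard Gaussian vectors. We assume $h\ge\min\{2d,(n+d)/2\}$, which gives
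$$\binom nh\le n^{\min(h,\,n-h)}\le n^{2(h-d)}.\tag{4}$$

We write $\mathrm{poly}$ for a factor $(n/\sigma)^{O(1)}$ with an absolute exponent. Let $Q\ge(n/\sigma)^{C_0}$ be arbitrary, where the absolute constant $C_0$ is so large that every factor $\mathrm{poly}$ below, including $n^2$, is at most $Q^{1/1000}$. Call a step *slow* if it lowers $F$ by at most $\varepsilon=Q^{-42}$.

A step exchanges $k$ points for $k$ others. Let $s_i=1$ for entering points and $s_i=-1$ for leaving points. Let $Z$ be the $2k\times d$ matrix with these points as rows, and put
$$J=\operatorname{diag}(s_i),\qquad M=Z^TJZ=\sum s_iz_iz_i^T .$$
There are too many cells for a union bound. We instead show that a slow step forces an unlikely event on the exchanged points alone, for which there are at most $n^{2k}$ choices. We begin with three elementary estimates.

**Lemma 3.**

*(a) If a Gaussian vector has variance at least $s^2$ in every direction of a $j$-dimensional subspace, its projection there has norm at most $t$ with probability at most $(t/s)^j$.*

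*(b) If the quadratic part of a quadratic polynomial $f$ has norm at least $1/2$, then $\Pr[|f(z_i)|\le t]\le3\sqrt t/\sigma$.*

*(c) Let $a\ge b$. If an $a\times b$ matrix has $j$ singular values at most $t$, then $j$ of its columns each lie within $t\sqrt b$ of the span of the other $b-j$. For independent Gaussian entries of variance $\sigma^2$, this has probability at most $(b^{3/2}t/\sigma)^{j(a-b+j)}$.*

*Proof.* For (a), bound each coordinate in an eigenbasis of the projected covariance. For (b), condition on everything except the coordinate along an eigenvector of largest absolute eigenvalue. That coordinate must lie within $\sqrt{2t}$ of one of two complex roots.

For (c), place the $j$ right singular vectors in a $b\times j$ matrix, and multiply it by the inverse of a $j\times j$ submatrix of largest absolute determinant. The result contains an identity block, and by Cramer's rule its entries lie in $[-1,1]$. Its columns give the required relations. The probability bound follows from (a) and a union bound over at most $b^j$ sets of columns. ∎

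The first consequence is that no admissible subset is close to a hyperplane.

**Lemma 4.** *Except with probability $Q^{-(h-d)}$, all sets $H$ of size $h$, unit vectors $v$ and numbers $c$ satisfy $\sum_{i\in H}(v^Tz_i-c)^2\ge Q^{-4}$.*

*Proof.* Express the columns of the $h\times d$ data matrix of $H$ in an orthonormal basis whose last vector is proportional to $(1,\dots,1)$, and drop the last row. Apply Lemma 3(c) with $a=h-1$, $j=1$ and $t=Q^{-2}$, and then use (4). ∎

Let $\mathcal B$ be the event that $\|z_i\|\le2n$ for all $i$. Since $n\ge4$, Gaussian concentration gives $\Pr[\mathcal B^c]\le ne^{-n^2/2}\le4^{-n}$. Call the data *regular* if $\mathcal B$ and the conclusion of Lemma 4 both hold. For regular data, every LTS or PCA threshold is at least $Q^{-5}$, and the eigenvalues of every $\Sigma_H$ lie in $[Q^{-5},4n^2]$.

For LTS and MCD, we now show that a large exchange violates the first part of Lemma 1, while a small exchange violates the second.

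**Lemma 5 (LTS).** *The probability that the data are regular and admit a slow step is at most $2Q^{-d}$.*

*Proof.* Let $r_i$ be the residual of an exchanged point under the old fit, and let $t_i=\operatorname{sign}r_i$. Lemma 1 gives $|r_i-t_i\sqrt\tau|\le\varepsilon/\sqrt\tau\le Q^{-39}$.

Suppose $k>d$, and select $2d+1$ exchanged points. Their response vector is within $\mathrm{poly}\cdot Q^{-39}$ of the span of the $d-1$ regressor columns, the all-ones vector and $(t_i)$. This span has codimension at least $d$. For fixed indices and signs, it is independent of the responses. So this case has probability at most $(2n)^{2d+1}(\mathrm{poly}\cdot Q^{-39})^d\le Q^{-d}$.

Suppose $k\le d$. By the normal equations for $H$, the gradient of $F(H',\cdot)$ in $\beta$ at the old fit is $-2\sum s_ir_ix_i$. The Hessian has norm at most $\mathrm{poly}$, so Lemma 1 bounds the norm of this gradient by $\mathrm{poly}\cdot\sqrt\varepsilon$. Dividing by $\sqrt\tau$ gives $\|\sum s_it_ix_i\|\le Q^{-17}$. There are at most $(2n+1)^{2d}$ such nonempty signed sums. So this case has probability at most $(2n+1)^{2d}(Q^{-17}/\sigma)^{d-1}\le Q^{-d}$. ∎

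**Lemma 6 (MCD).** *The probability that the data are regular and admit a slow step is at most $2Q^{-d/57}$.*

*Proof.* Suppose $k\ge3d^2$. The polynomial $f(z)=(\rho(z,\theta)-\tau)/\|\Sigma^{-1}\|$ has a quadratic part of norm 1. It has at most $2d^2$ coefficients. They are bounded by $\mathrm{poly}$, because $\|\mu\|\le2n$ and $f$ vanishes at a data point.

Round the coefficients to multiples of $\varepsilon$. By Lemma 1, the rounded polynomial has absolute value at most $\mathrm{poly}\cdot\varepsilon$ at $6d^2$ data points. By Lemma 3(b), this case has probability at most
$$(\mathrm{poly}/\varepsilon)^{2d^2}(\mathrm{poly}\cdot\sqrt\varepsilon)^{6d^2}\le Q^{-d}.$$

Suppose $k<3d^2$, and let $(\mu',\Sigma')$ be the fit of $H'$. With $\lambda$ ranging over the eigenvalues of $\Sigma^{-1}\Sigma'$,
$$F(H',\theta)-F(H')=h\sum_\lambda(\lambda-1-\log\lambda)+h(\mu'-\mu)^T\Sigma^{-1}(\mu'-\mu).$$
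So $\|\Sigma'-\Sigma\|$ and $\|\mu'-\mu\|$ are at most $\mathrm{poly}\cdot\sqrt\varepsilon$. Since $M=h(\Sigma'+\mu'\mu'^T-\Sigma-\mu\mu^T)$, we get $\|M\|\le Q^{-20}$.

Fix the exchange. Let $a=\lfloor d/2\rfloor$ and $b=\lceil\min(2k,a)/2\rceil$, and let $Z_1,Z_2$ be disjoint blocks of $a$ columns of $Z$. Apply Lemma 3(c) to a $\max(2k,a)\times b$ submatrix of $Z_1$ or $Z_1^T$. Except with probability $Q^{-\max(2k,a)/2}$, the matrix $Z_1$ has $b$ singular values above $Q^{-2}$.

Given such a $Z_1$, the $a$ columns of $Z_1^TJZ_2$ are independent Gaussian vectors with covariance $\sigma^2Z_1^TZ_1$. By Lemma 3(a), this block of $M$ has norm at most $Q^{-20}$ with probability at most $Q^{-ab}$.

Both $\max(2k,a)/2$ and $ab$ are at least $(k+d)/57$. For the second, use $ab\ge d/3$ and $ab\ge\min(k,d^2/18)\ge k/54$. Finally, $\sum_{k\ge1}2n^{2k}Q^{-(k+d)/57}\le Q^{-d/57}$. ∎

PCA is harder, because a slow step does not force $M$ to be small. It only forces the current subspace to be almost invariant under $M$. We must show that there are few such subspaces, which requires control of the spectrum of $M$.

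Fix an exchange and put $q=\min(2k,d)$. Almost surely, $M$ has exactly $q$ nonzero eigenvalues, and they have distinct absolute values $|\lambda_1|<\dots<|\lambda_q|$. Indeed, this is a polynomial nonvanishing condition on $Z$, and it holds for a rectangular diagonal $Z$ with distinct positive entries. The corresponding unit eigenvectors $o_1,\dots,o_q$ span the row space of $Z$.

Call $\lambda_j$ *small* if $|\lambda_j|\le Q^{-4}$. Call a pair $j\ne l$ *close* if $|\lambda_j-\lambda_l|\le Q^{-6}$. Let $N_s$ count the small eigenvalues among these $q$, and let $N_c$ count the close pairs whose members are not both small.

**Lemma 7.** *For every integer $j\ge1$, $\Pr[N_s\ge j]\le Q^{-j^2/49}$.*

*Proof.* Keep only the first $q$ columns of $Z$. The new $M$ is a $q\times q$ submatrix of the old one, so it has at least $N_s$ singular values at most $Q^{-4}$. It suffices to prove the bound $Q^{-1}$ for one such singular value, and the bound $Q^{-t^2}$ for $4t$ of them.

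Suppose $\|M^{-1}\|\ge Q^4$. Since $M^{-1}=(ZM^{-1})^TJ(ZM^{-1})$, some entry of $\nabla_Z\log|\det M|=2JZM^{-1}$ has absolute value at least $2Q^2/n$. By Cauchy–Binet, $\det M$ has degree at most two in each entry of $Z$. So the corresponding entry of $Z$ lies within $nQ^{-2}$ of one of at most two complex roots, which are determined by the other entries. This has probability at most $\mathrm{poly}\cdot Q^{-2}\le Q^{-1}$.

Suppose $M$ has $4t$ singular values at most $Q^{-4}$. By Lemma 3(c), except with probability $(\mathrm{poly}\cdot Q^{-2})^{t^2}$, fewer than $t$ singular values of $Z$ are at most $Q^{-2}$. The same then holds for every set of columns of $Z$. Also by Lemma 3(c), there is a set $U$ of $4t$ columns of $M$, each within $\sqrt q\,Q^{-4}$ of the span of the columns outside $U$.

Fix $U$, and let $I$ consist of all indices except the last $2t$ elements of $U$. Condition on the columns $Z_I$, and restrict $M$ to the rows in $I$. The span of the columns outside $U$ is now fixed and has codimension at least $2t$. The $2t$ columns outside $I$ are independent Gaussian vectors with covariance $\sigma^2Z_I^TZ_I$. Their variance is at least $\sigma^2Q^{-4}$ on a subspace of codimension less than $t$, and hence on a $t$-dimensional subspace orthogonal to the span.

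Lemma 3(a) and a union bound over $U$ give probability at most $q^{4t}(\mathrm{poly}\cdot Q^{-2})^{2t^2}$. The two contributions add up to at most $Q^{-t^2}$. ∎

For close pairs we use the classical repulsion of eigenvalues, in the form of a change of variables that pushes them apart.

**Lemma 8.** *For every integer $j\ge1$, $\Pr[\mathcal B,\ N_c\ge j]\le Q^{-j}$.*

*Proof.* Let $\gamma=\sigma^2/n^6$ and $a_l=1+l\gamma$. Let $A=A(Z)$ act as multiplication by $a_l$ on $o_l$ and as the identity on $\ker M$. Define $\Phi(Z)=ZA$. This replaces $M$ by $AMA$, which has the same eigenvectors in the same order. Thus $A$ can be recovered from $\Phi(Z)$, and $\Phi$ is injective. When all rows of $Z$ have norm at most $2n$, the densities at $Z$ and $\Phi(Z)$ agree up to an absolute factor.

We compute the Jacobian in an eigenbasis of $M$, with $\lambda=0$ and $a=1$ on the kernel. First-order perturbation of the eigenvectors gives
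$$dA_{il}=\frac{a_i-a_l}{\lambda_i-\lambda_l}\,dM_{il}\quad\text{if }\lambda_i\ne\lambda_l,$$
and $dA_{il}=0$ otherwise. Also $d\Phi=(dZ+Z\,dA\,A^{-1})A$.

The map in parentheses is $I+\mathcal U\mathcal V$. Here $\mathcal V$ sends $dZ$ to the entries $dM_{il}$ with $i<l$ and $\lambda_i\neq\lambda_l$, and $\mathcal U$ sends these entries to $Z\,dA\,A^{-1}$. The map $\mathcal V\mathcal U$ is diagonal, with entries $\frac{a_i-a_l}{\lambda_i-\lambda_l}\big(\frac{\lambda_i}{a_l}+\frac{\lambda_l}{a_i}\big)$. Since $\det(I+\mathcal U\mathcal V)=\det(I+\mathcal V\mathcal U)$,
$$|\det d\Phi|=(\det A)^{2k}\prod_{i<l,\ \lambda_i\ne\lambda_l}\frac{|a_i^2\lambda_i-a_l^2\lambda_l|}{a_ia_l\,|\lambda_i-\lambda_l|}.$$

We have $\det A\ge1$ and $\prod a_ia_l=O(1)$. Every numerator is at least $|\lambda_i-\lambda_l|$, because $a\ge1$ and $a$ increases with $|\lambda|$. In a pair counted by $N_c$, the two eigenvalues have the same sign, and the numerator is at least $\gamma Q^{-4}$. So the Jacobian is $\Omega((\gamma Q^2)^j)$ when $N_c\ge j$. The image under $\Phi$ has probability at most 1, so the event has probability $O((\gamma Q^2)^{-j})\le Q^{-j}$. ∎

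With the spectrum under control, we condition on $M$ and use the randomness that remains in the points.

**Lemma 9 (PCA).** *The probability that the data are regular and admit a slow step is at most $Q^{-1/1000}$.*

*Proof.* Let $\Pi$ be the projection onto the orthogonal complement of the old fit, and let $S'=\sum_{i\in H'}z_iz_i^T$. For antisymmetric $W$ of Frobenius norm 1, the function $t\mapsto\operatorname{tr}(e^{tW}\Pi e^{-tW}S')$ has derivative $\operatorname{tr}(W(\Pi S'-S'\Pi))$ at zero, and its second derivative is bounded by $\mathrm{poly}$. So Lemma 1 gives $\|\Pi S'-S'\Pi\|\le\mathrm{poly}\cdot\sqrt\varepsilon$. Since $\Pi$ commutes with $\sum_{i\in H}z_iz_i^T$, a slow step implies
$$\|\Pi M-M\Pi\|\le Q^{-20},\qquad |z_i^T\Pi z_i-\tau|\le\varepsilon\ \ (i\in H\triangle H'),\qquad \tau\ge Q^{-5}.\tag{5}$$

Fix the exchange. By Lemmas 7 and 8, at the cost of probability $2Q^{-k/392}$ we may assume $8N_s^2<k$ and $24N_c<k$.

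*A short list of projections.* Put $\zeta=Q^{-14}$ and $\Pi_{jl}=o_j^T\Pi o_l$. If the pair $j\ne l$ is not close, the first condition in (5) gives $|\Pi_{jl}|\le\zeta$. If $\lambda_j$ is neither small nor in a close pair, it gives
$$\Pi_{jj}(1-\Pi_{jj})=\|\Pi o_j-\Pi_{jj}o_j\|^2\le\zeta^2,$$
so $\Pi_{jj}$ is within $\zeta$ of 0 or 1. The number of remaining entries with $j\le l$ is at most $N_s^2+3N_c\le(k-1)/4$.

Record which of 0 and 1 occurs for each diagonal entry of the first kind, and round the remaining entries to multiples of $\zeta$. Choose one projection for each record that occurs. This list depends only on $M$, and its size is at most $4^k(3/\zeta)^{(k-1)/4}$. The exchanged points lie in the span of the $o_j$. So, under (5), some listed $\tilde\Pi$ gives all of them scores within $\mathrm{poly}\cdot\zeta$ of $\tau$.

*The case $k\ge2$.* Match entering points $z$ with leaving points $z'$ in index order. For each pair write
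$$z+z'=\varrho e^{x}u,\qquad z-z'=\varrho e^{-x}v,$$
with unit vectors $u,v$ and $\varrho>0$. Then $zz^T-z'z'^T=\varrho^2(uv^T+vu^T)/2$ does not depend on $x$. Condition on all triples $(u,v,\varrho)$. This fixes $M$ and the list, and leaves the $k$ variables $x$ independent.

The volume element in these coordinates does not depend on $x$. Hence the conditional density of $x$ is proportional to the Gaussian density of $(z,z')$. Around any value with $\|z\|,\|z'\|\le2n$, it changes by at most a constant factor over an interval of length $1/\mathrm{poly}$. So it is at most $\mathrm{poly}$ at such values.

For a listed $\tilde\Pi$, the two scores of a pair sum to $g(x)=\alpha e^{2x}+\alpha'e^{-2x}$ with $\alpha,\alpha'\ge0$. Reveal the first pair. Its sum $y$ must be at least $Q^{-5}$, and every other pair must satisfy $|g(x)-y|\le\mathrm{poly}\cdot\zeta$. Since $g''=4g$, this confines $x$ to at most two intervals on which $g''\ge2y$. Each has length at most $\mathrm{poly}\cdot\sqrt{\zeta/y}\le\mathrm{poly}\cdot Q^{-9/2}$. The probability of this case is therefore at most
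$$4^k(3Q^{14})^{(k-1)/4}(\mathrm{poly}\cdot Q^{-9/2})^{k-1}\le Q^{-k/4}.$$

*The case $k=1$.* Here $N_s=N_c=0$, so $\Pi_{11}$ and $\Pi_{22}$ are each within $\zeta$ of 0 or 1. They are not both near 0, since $\tau\ge Q^{-5}$. By (5),
$$|\lambda_1\Pi_{11}+\lambda_2\Pi_{22}|=|\operatorname{tr}\Pi M|\le2\varepsilon .$$
If only one of them were near 1, its eigenvalue would be small. So both are near 1, and $\big|\|z\|^2-\|z'\|^2\big|=|\operatorname{tr}M|\le\mathrm{poly}\cdot\zeta$. By Lemma 3(b), this has probability at most $Q^{-1/4}$.

Summing over all exchanges gives $\sum_{k\ge1}3n^{2k}Q^{-k/392}\le Q^{-1/1000}$. ∎

We can now combine the lemmas. The size of the Voronoi diagram covers the low-dimensional cases of the bound in expectation.

**Theorem 3.** *There is an absolute constant $C$ with the following property. In the setting of this section, for each of LTS, MCD and PCA and every $\delta\in(0,1)$,*
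$$\Pr\Big[T>\Big(\frac n{\sigma\delta}\Big)^C\Big]\le\delta .$$
*For LTS and MCD, also $\mathbb E[T]\le(n/\sigma)^C$.*

*Proof.* For regular data, $F(H)\in[0,4n^3]$ for LTS and PCA. For MCD, $F(H)$ ranges over an interval of length at most $hd\log(4n^2Q^5)\le Q^2$. Without slow steps, it follows that $T\le Q^{44}$. Let $c=1/1000$. Let $\nu=\min(d,h-d)$ for LTS and MCD, and $\nu=1$ for PCA. Lemmas 4, 5, 6 and 9 give
$$\Pr[\mathcal B,\ T>Q^{44}]\le3Q^{-c\nu}\qquad\text{for all }Q\ge(n/\sigma)^{C_0}.\tag{6}$$

We always have $T\le2^n$, which proves the first claim when $\delta\le2^{-n}$. Otherwise $\Pr[\mathcal B^c]\le\delta/2$, and we take $Q=\max\{(n/\sigma)^{C_0},(6/\delta)^{1/c}\}$ in (6).

For the expectation, $\mathcal B^c$ contributes at most $2^n4^{-n}$. If $c\nu\ge88$, then (6) gives $\Pr[\mathcal B,\ T>t]\le3t^{-2}$ for all $t\ge(n/\sigma)^{44C_0}$, and we integrate. Otherwise $d$ or $h-d$ is bounded by an absolute constant. Then $T\le n^{O(1)}$ for all data, by Theorem 1 or by (4) respectively. ∎

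## 6 Conclusion

We studied concentration steps as a walk through a higher-degree Voronoi diagram. For LTS, MCD and PCA with outliers, the walk can be exponentially long, and it has polynomial length after a Gaussian perturbation of inverse polynomial size. In fixed dimension, the number of cells gives the worst-case exponent up to an additive constant for LTS and PCA, and up to a constant factor for MCD.

Our bounds concern the length of a run and say nothing about the quality of the subset it returns. The constant $C$ in Theorem 3 is large, and we have not tried to reduce it. For PCA, we proved the smoothed bound only with high probability, and a bound in expectation remains open. Another direction is regression with a fixed design, where only the responses are perturbed.
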